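\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Counting Entries and Exits:\\ \Large Slowly Turning Maps and Lipschitz Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the number of times that an orbit of a map enters or leaves a set, when the map and the set are definable in an o-minimal structure on the real field. The bound is $C(1+\Theta)$, where $\Theta$ is the total angle by which the map turns the vectors joining the orbit to other points. The constant $C$ does not depend on the orbit or on its length. For semi-algebraic data in a fixed dimension, $C$ is polynomial in the number and the degrees of the defining polynomials. In particular, Euler's method with constant step, applied for time $T$ to a definable vector field with Lipschitz constant $L$, enters and leaves a definable set at most $C(1+LT)$ times, however small the step. We also obtain a zero estimate for iterates of polynomial maps close to the identity. The same construction shows that the \emph{inward set} of a definable set under a locally Lipschitz definable vector field is definable in the original structure. Positive invariance for such data is therefore decidable relative to the theory of the structure, and decidable for the real exponential field if Schanuel's conjecture holds.
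\end{abstract}

\section{Introduction}

A trajectory that is not confined to a set may enter and leave it many times. Much of the theory of hybrid systems relies on this happening only finitely often in finite time. For polynomial ordinary differential equations (ODEs) and semi-algebraic sets, it means that every trajectory starts by moving either inside the set or inside its complement. Finitely many Lie derivatives tell the two cases apart, and this makes positive invariance decidable~\citep{LZZ}. \citet{GS} develop this theory in terms of inward sets and exit sets. They point out that semi-analyticity is enough for the dichotomy, and leave open how much further it extends.

Systems that are simulated or implemented run in discrete time, where much less is known. A numerical method with step $h$ takes $T/h$ steps to reach time $T$, and each step could cross the boundary of the set. Convergence to the exact solution does not exclude this, because the exact solution may run along the boundary. Such chattering does occur. It occurs for an affine vector field if two step sizes alternate, and for a continuous field with unique solutions even if the step is constant (Section~\ref{sec:examples}). We show that it cannot occur for Lipschitz definable fields and constant steps. This is a special case of a finiteness theorem for iterated maps.

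\paragraph{Contributions}
Our main result (Theorem~\ref{thm:main}) concerns a map and a set that are definable in an o-minimal structure. It bounds the number of entries and exits of an orbit by a constant plus a constant times the total \emph{turning} of the map along the orbit. Translation and uniform dilation contribute no turning, and the map need not be smooth, injective or even continuous.

Section~\ref{sec:walls} prepares the proof. It describes a definable set by the signs of finitely many almost affine functions, and iterates this description to obtain a finite tree of almost flat graphs.

Section~\ref{sec:switches} proves the main theorem by following, for each graph in the tree, the approximate direction from the graph to the orbit. It then derives bounds for discretizations that are independent of the step size (Corollary~\ref{cor:rec}), with flows as the limiting case. It also derives a zero estimate for polynomial maps close to the identity, which is polynomial in the degree in each fixed dimension (Corollary~\ref{cor:zeros}).

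Section~\ref{sec:inward} uses the same tree to construct inward sets for locally Lipschitz definable vector fields, without higher Lie derivatives (Theorem~\ref{thm:inward}). This extends the dichotomy above to every o-minimal structure on the real field, and reduces positive invariance to the theory of the structure. Section~\ref{sec:examples} tests the hypotheses and gives two further applications.

\section{Preliminaries}\label{sec:prelim}

We fix an o-minimal expansion $\mathcal R$ of the real field. \emph{Definable} means definable in $\mathcal R$ with real parameters. Examples are the semi-algebraic sets and the sets definable in the real exponential field $\R_{\exp}$~\citep{Wilkie}. We use the following standard facts~\citep{vdD}. Definable sets have cell decompositions and are Boolean combinations of closed definable sets. A definable function is $C^1$ outside a nowhere dense definable set. A bounded definable function of one variable has one-sided limits.

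A semi-algebraic set has \emph{complexity} at most $D$ if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The coefficients are arbitrary real numbers, and we always assume $D\ge2$. The complexity of a map is that of its graph. We call a construction \emph{polynomial} if it turns at most $D$ semi-algebraic objects of complexity at most $D$ into at most $D^c$ objects of complexity at most $D^c$, where $c$ depends only on the dimensions and on any fixed accuracy. Cell decomposition is polynomial, and so is applying a fixed first-order formula~\citep[Ch.~11 and~14]{BPR}. Hence so is any construction that nests these two operations to a depth bounded in terms of the dimensions.

Norms are Euclidean, and $\hat u=u/|u|$ for $u\neq0$. We write $\angle(u,v)\in[0,\pi]$ for the angle between two vectors, and set it to $\pi$ if one of them is zero.

\begin{definition}[Switches]
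A sequence $\mathbf x=(x_0,\dots,x_K)$ \emph{switches} at step $k<K$ with respect to a set $S$ if exactly one of $x_k,x_{k+1}$ lies in $S$. The number of such steps is denoted by $\sw(S,\mathbf x)$.
\end{definition}

\begin{definition}[Turning]
The \emph{turning} of $H:\R^n\to\R^n$ at $x$ is
\[
\theta(H,x)=\sup_{y\ne x}\ \angle\bigl(H(y)-H(x),\,y-x\bigr).
\]
More generally, let $\R^N=\R^{n_1}\times\dots\times\R^{n_r}$, and let
\[
F(x)=\bigl(F_1(x^1),\,F_2(x^1,x^2),\,\dots,\,F_r(x^1,\dots,x^r)\bigr)
\]
be \emph{block triangular}. Its turning at $x$ is
\[
\theta_F(x)=\sum_{i=1}^r\theta\bigl(F_i(x^1,\dots,x^{i-1},\cdot\,),\,x^i\bigr).
\]
\end{definition}

Every map is block triangular with $r=1$. Translations, positive homotheties and strictly increasing functions of one variable have turning zero. If $g$ is $\lambda$-Lipschitz, then
\begin{equation}\label{eq:lip}
\theta(\mathrm{id}+g,x)\le\pi\lambda ,
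\end{equation}
because the angle is at most $\arcsin\lambda$ when $\lambda<1$, and never exceeds $\pi$.

For a locally Lipschitz vector field $f$ on $\R^n$, we write $\varphi(t,x)$ for the solution of $x'=f(x)$ that starts at $x$. A set is \emph{positively invariant} if solutions starting in it remain in it for as long as they exist. The \emph{inward set} of $S$ is
\[
\In_f(S)=\{x\mid \exists\,\eps>0.\ \forall\, t\in(0,\eps).\ \varphi(t,x)\in S\}.
\]

\begin{theorem}[{\citealp[Section~3]{GS}}]\label{thm:gs}
A set $S\subseteq\R^n$ is positively invariant if and only if $S\subseteq\In_f(S)$ and $S^c\subseteq\In_{-f}(S^c)$.
\end{theorem}

\section{Describing Definable Sets Through Flat Walls}\label{sec:walls}

In this section $E$ is a Euclidean space of dimension $m$, and sets and functions depend on a parameter $z\in\R^l$. Openness, closure, boundary, gradient and Lipschitz constant always refer to the fibres over $z$. No regularity in $z$ is required.

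\subsection{Regular Cells}

If $m=0$, then $E$ is a \emph{regular cell}. If $m>0$, a regular cell is a band
\[
\{y'+sv\mid y'\in B,\ a(y')<s<b(y')\},
\]
where $v$ is a unit vector, $B$ is a regular cell in $v^\perp$, and each of $a<b$ is either infinite or a $C^1$ function with gradient of norm at most $8m^2$. A \emph{family} of regular cells is a definable subset of $\R^l\times E$ whose non-empty fibres are regular cells. We require the vectors $v$ and the choice of infinite bounds, at all levels, to be independent of $z$.

Any two points $y_1,y_2$ of a regular cell are joined inside it by a path of length at most $Q_m|y_1-y_2|$, where $Q_m$ depends only on $m$. To see this, join their projections in $B$ by induction. Lift the path keeping $(s-a)/(b-a)$ constant, or $s-a$, $b-s$ or $s$ if some bounds are infinite, and finish with a segment parallel to $v$. Consequently a $C^1$ function with gradient bounded by $\kappa$ on a regular cell is $Q_m\kappa$-Lipschitz. We also recall that a definable $\kappa$-Lipschitz function $r$ on a subset of $E$ has the definable $\kappa$-Lipschitz extension $y\mapsto\inf_{y_1}\bigl(r(y_1)+\kappa|y-y_1|\bigr)$ to $E$.

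The next lemma is due to \citet{Kurdyka}; see \citet{KP} for the o-minimal case. We include the argument in order to follow the complexity.

\begin{lemma}\label{lem:cells}
For every finite definable partition of $\R^l\times E$ there are finitely many families of regular cells, each contained in one part, whose fibres over each $z$ have a dense union in $E$. The construction is polynomial.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Put $\gamma=1/(8m^2)$.

We first find finitely many cells $C$, each inside one part, whose fibres are open and have a dense union, and which have the following property. There are at most $2m$ unit vectors $n_i$ such that every $\partial C_z$ lies in a union of definable $C^1$ hypersurfaces $Y_i$, where a unit normal of $Y_i$ stays within $\gamma$ of $n_i$. Take a cell decomposition compatible with the partition, in orthonormal coordinates. A cell with open fibres is a band between two functions over a base cell. Partition the base into the set where one of these functions is not $C^1$, and finitely many sets on which the unit normals of both graphs stay within $\gamma$ of fixed vectors. Repeat the construction for this partition, in one variable fewer and with the same $\gamma$. The boundary of a band lies in the union of its two bounding graphs and the cylinder over the boundary of its base, so the property follows.

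Now fix one such $C$. A uniformly random point $\xi\in[-1,1]^m$ satisfies $|\ip{\xi}{n_i}|<t$ with probability at most $t\sqrt m$. Taking $t=1/(4m^{3/2})$ and normalizing, we obtain a unit vector $v$ with $|\ip v{n_i}|\ge2\gamma$ for all $i$. Take a cell decomposition compatible with $C$ whose last coordinate axis is $\R v$. Over each base cell with open fibres, merge the consecutive cells that lie in $C$. This gives bands whose bounding graphs lie in $\partial C_z$.

Where such a graph is $C^1$, its tangent plane agrees on a dense set with that of some $Y_i$. Its unit normal therefore has a component at least $\gamma$ along $v$, and the gradient of the bounding function has norm at most $1/\gamma$. Partition $\R^l\times v^\perp$ by the base cells and by the sets where the bounding functions are not $C^1$. Apply the induction hypothesis to this partition, and restrict the bands to the resulting regular cells.

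All steps are cell decompositions or first-order definitions, nested to a depth that depends only on $m$.
\end{proof}

\subsection{Walls}

\begin{definition}[Wall]
Let $0<\eps\le1$. An \emph{$\eps$-wall} on $E$ is a definable function
\[
\sigma(z,y'+s\nu)=s-\psi(z,y'),\qquad y'\in\nu^\perp,\ s\in\R,
\]
where $\nu\in E$ is a fixed unit vector, called the \emph{normal}, and $\psi(z,\cdot)$ is $\eps$-Lipschitz on all of $\nu^\perp$ for every $z$.
\end{definition}

\begin{lemma}\label{lem:walls}
Every definable $S\subseteq\R^l\times E$ is a Boolean combination of sets $A\times E$, with $A\subseteq\R^l$ definable, and sets $\{\sigma>0\}$ and $\{\sigma<0\}$, with $\sigma$ an $\eps$-wall. The construction is polynomial.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Boolean algebra generated by these sets. We use induction on $m$, the case $m=0$ being trivial. A wall on a hyperplane $v^\perp$, composed with the orthogonal projection, is a wall on $E$. So $\mathcal B$ contains the cylinder over every definable subset of $\R^l\times v^\perp$.

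We claim that $\mathcal B$ contains $\{s>a(z,y')\}$ and $\{s<a(z,y')\}$, where $y=y'+sv$, whenever $a$ is definable and Lipschitz on $v^\perp$ with a constant independent of $z$. Partition $\R^l\times v^\perp$ into the set where $a$ is not $C^1$, and finitely many sets on which $\nabla a$ stays within $\eps/(2Q_{m-1})$ of a fixed vector $c\in v^\perp$. Apply Lemma~\ref{lem:cells}. On the closure of each resulting cell $B$, the function $a-\ip c\cdot$ is $\eps/2$-Lipschitz. Let $r$ be an $\eps/2$-Lipschitz extension of it to $v^\perp$, taking $r=0$ where the fibre of $B$ is empty. On the cylinder over $\overline B$ we have
\[
s-a(z,y')=\ip{v-c}{y}-r(z,y').
\]
The right-hand side is defined on all of $E$. Let $\nu$ be the direction of $v-c$. Since $|v-c|\ge1$, the right-hand side increases with slope at least $1/2$ along $\nu$, and it is $\eps/2$-Lipschitz along $\nu^\perp$. It therefore has the same sign as an $\eps$-wall with normal $\nu$. The sets $\overline B$ cover $\R^l\times v^\perp$, which proves the claim.

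Now apply Lemma~\ref{lem:cells} to the partition $\{S,S^c\}$. The bounding functions of each regular cell, at every level, extend to globally defined Lipschitz functions, with a constant depending only on $m$. By the claim, each family of cells belongs to $\mathcal B$. A point outside all the cells lies on the boundary of one of them. It therefore lies on the graph $Y$ of one of the extended functions, regarded as a Lipschitz graph over a hyperplane of $E$. By the claim $Y\in\mathcal B$. Moreover $S\cap Y$ is the intersection of $Y$ with a definable cylinder, so $S\cap Y\in\mathcal B$. The set $S$ is the union of the cells that it contains and the finitely many sets $S\cap Y$.

Again, only cell decompositions and first-order definitions are used, to a depth bounded in terms of $m$.
\end{proof}

\subsection{The Tree of Graphs}\label{sec:tree}

We now work in $\R^l\times\R^n$ with $n\geq1$, and fix
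\[
\alpha=\frac{5^{-n}}{30},\qquad \eps=\frac{\alpha}{2n},\qquad \eta_j=12\cdot5^j\alpha\quad(0\le j<n).
\]
Thus $\alpha\le\eta_j\le1/12$. Let $b$ be zero or a unit vector. We say that $u$ is \emph{$\eta$-close} to $b$ if either $u=b=0$, or both are non-zero and $|\hat u-b|\le\eta$.

A \emph{graph} $\Gamma$ consists of a linear subspace $E\subseteq\R^n$ and a definable map $g:\R^l\times E\to E^\perp$ that is $\alpha$-Lipschitz in its second argument. Its dimension is $\dim E$. Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and $E^\perp$. The \emph{offset} of a point from $\Gamma$ is
\[
U_\Gamma(z,x)=P^\perp x-g(z,Px)\in E^\perp .
\]
It is $2$-Lipschitz in $x$, and it satisfies the exact identity
\begin{equation}\label{eq:shift}
U_\Gamma(z,x+v)=U_\Gamma(z,x)+v\qquad\text{for all }v\in E^\perp.
\end{equation}

Suppose that we are given a definable $S\subseteq\R^l\times\R^n$, and a rule that assigns to each graph of dimension less than $n$ a definable map $w_\Gamma:\R^l\times E\to E^\perp$, called its \emph{drift}. The drift will measure how the dynamics pushes points off $\Gamma$. We build a finite tree as follows.
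\begin{enumerate}
\item The root is the graph with $E=\R^n$. Colour $(z,y)\in\R^l\times E$ according to whether it lies in $S$.
\item At any other node, fix a finite $\alpha$-net of the unit sphere of $E^\perp$, of size bounded in terms of $n$. Colour $(z,y)$ with $0$ if $w_\Gamma(z,y)=0$, and otherwise with the first element of the net to which $w_\Gamma(z,y)$ is $\alpha$-close.
\item Apply Lemma~\ref{lem:walls} to the colour classes. The colour of $(z,y)$ is then determined by the signs of finitely many $\eps$-walls on $E$, and by the membership of $z$ in finitely many definable sets. We call the latter \emph{parameter sets}.
\item Each of these walls $\sigma=s-\psi$, with normal $\nu$, gives a child $\Gamma'$, with
\[
E'=E\cap\nu^\perp,\qquad g'(z,y')=\psi(z,y')\nu+g\bigl(z,\,y'+\psi(z,y')\nu\bigr).
\]
\end{enumerate}
The Lipschitz constants $\kappa,\kappa'$ of $g,g'$ satisfy $1+\kappa'\le(1+\kappa)(1+\eps)$. They never exceed $(1+\eps)^n-1\le\alpha$, so every node is a graph. Nodes of dimension $0$ have no walls, and the tree has depth at most $n$. If the drift is given by a fixed first-order formula in $g$ and the input, the construction is polynomial.

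The next lemma is what makes the tree useful. The approximate direction to a child determines either the approximate direction to its parent, or the exact sign of the wall.

\begin{lemma}\label{lem:cases}
Let $\Gamma'$ be the child of $\Gamma$ given by a wall $\sigma$ with normal $\nu$. Let $\alpha\le\eta\le1/12$, and suppose that $U_{\Gamma'}(z,x)$ is $\eta$-close to $b\in (E')^\perp$.
\begin{enumerate}
\item[(a)] If $b=0$, then $U_\Gamma(z,x)=0$ and $\sigma(z,Px)=0$.
\item[(b)] If $b\ne0$ and $|\ip b\nu|\le1/2$, then $U_\Gamma(z,x)$ is $5\eta$-close to $P^\perp b/|P^\perp b|$.
\item[(c)] If $|\ip b\nu|>1/2$, then $\sigma(z,Px)$ has the sign of $\ip b\nu$.
\end{enumerate}
If $\Gamma$ is the root, case (b) does not occur.
\end{lemma}

\begin{proof}
Write $U$, $U'$ and $\sigma$ for the values at the given point, and $y=Px$. From the definitions,
\[
U'=\sigma\nu+U+g(z,y)-g(z,y-\sigma\nu).
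\]
Hence $\ip{U'}\nu=\sigma$ and $|P^\perp U'-U|\le\alpha|U'|$, which gives (a) and (c). Since $(E')^\perp=\R\nu\oplus E^\perp$, in case (b) we have $|P^\perp b|\ge\sqrt3/2$. This is impossible at the root. The vector $U/|U'|$ lies within $\eta+\alpha\le2\eta$ of $P^\perp b$. So it is non-zero, and the two directions differ by at most $4\eta/|P^\perp b|\le5\eta$.
\end{proof}

\section{Bounding Switches Through Turning}\label{sec:switches}

\begin{theorem}\label{thm:main}
Let $F:\R^N\to\R^N$ be a definable block triangular map, and let $S\subseteq\R^N$ be definable. There is a constant $C$ such that every finite orbit $\mathbf x=(x_0,\dots,x_K)$, with $x_{k+1}=F(x_k)$, satisfies
\[
\sw(S,\mathbf x)\le C\Bigl(1+\sum_{k<K}\theta_F(x_k)\Bigr).
\]
If $F$ and $S$ are semi-algebraic of complexity at most $D$, one can take $C=D^{c(N)}$, where $c(N)$ depends only on $N$.
\end{theorem}

\begin{remark}
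The constant is uniform in definable families of maps and sets, because the parameters can be placed in a first block on which $F$ is the identity. A clock $k\mapsto k+1$ also has turning zero, so definable dependence on time is allowed.
\end{remark}

The proof needs one elementary fact. If a vector is repeatedly pushed in roughly one direction, and is otherwise turned only a little, then its direction can change appreciably only a bounded number of times.

\begin{lemma}\label{lem:drift}
Let $I$ be a finite interval of integers, and let $(u_k)_{k\in I}$ be vectors in a Euclidean space. Suppose that $u_{k+1}=u_k^*+w_k$ whenever $k,k+1\in I$, where
\begin{enumerate}
\item either $u_k=u_k^*=0$, or both are non-zero and $\angle(u_k,u_k^*)\le\beta_k$, for given $\beta_k\geq0$;
\item all the $w_k$ are $\alpha$-close to the same vector $a$.
\end{enumerate}
Then $I$ can be divided into at most $1+(\pi+2\sum\beta_k)/\alpha$ intervals, on each of which all the $u_k$ are $12\alpha$-close to a common vector.
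\end{lemma}

\begin{proof}
We give each step a non-negative cost. We then cut $I$ greedily into intervals whose internal steps cost at most $\alpha$ in total. The number of cuts is at most the total cost divided by $\alpha$.

If $a=0$, then $u_{k+1}=u_k^*$, and the costs $\beta_k$ give the result.

Suppose that $a\neq0$, and let $\phi_0=\arcsin2\alpha\le3\alpha$. The unit sphere consists of two open \emph{caps} of angular radius $\phi_0$ around $\pm a$, and the \emph{belt} between them. For $u\ne0$, let $\Phi(u)$ be the point of $[\phi_0,\pi-\phi_0]$ nearest to $\angle(u,a)$. Put $\Phi(0)=\pi/2$.

Consider the segment $u(s)=u_k^*+sw_k$, $0\le s\le1$. Suppose first that it avoids $0$. Write $\phi=\angle(u,a)$ and $w=w_k$, and let the subscript $\perp$ denote the component orthogonal to $u$. In the belt we have $|a_\perp|=\sin\phi\ge2\alpha$ and $|\hat w_\perp-a_\perp|\le\alpha$. Therefore
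\[
|\hat u'|=\frac{|w_\perp|}{|u|}\le\frac{|w|}{|u|}(\sin\phi+\alpha),
\qquad
-\phi'=\frac{\ip{a_\perp}{w_\perp}}{|u|\sin\phi}\ge\frac{|w|}{|u|}(\sin\phi-\alpha),
\]
so $-\phi'\ge|\hat u'|/3$ there. Thus $\Delta_k=\Phi(u_k^*)-\Phi(u_{k+1})$ is non-negative, and the part of the curve $\hat u(s)$ in the belt has length at most $3\Delta_k$.

If the segment contains $0$, its direction is $-\hat w$ before that point and $\hat w$ after it. These directions lie in the caps around $-a$ and $a$ respectively. As $w\ne0$, we get $\Delta_k\ge\pi/2-\phi_0>\alpha$.

Give step $k$ the cost $\beta_k+\Delta_k$. Since $|\Phi(u_k^*)-\Phi(u_k)|\le\beta_k$, we have $\sum\Delta_k\le\pi+\sum\beta_k$. This gives the stated number of intervals.

Take one of the intervals, with more than one element. None of its segments contains $0$. Join each $\hat u_k$ to $\hat u_k^*$ by a shortest arc, and continue along $\hat u(s)$ to $\hat u_{k+1}$. The resulting path has length at most $3\alpha$ inside the belt. Either it lies in the belt, or it stays within $3\alpha$ of one cap. In both cases its diameter is at most $2(\phi_0+3\alpha)\le12\alpha$.
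\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on the number $r$ of blocks. Write points as $(z,x)\in\R^l\times\R^n$, where $x$ is the last block, and write $F(z,x)=(G(z),H(z,x))$. If $r=1$, then $l=0$. Build the tree of Section~\ref{sec:tree} for $S$, with the drift
\[
w_\Gamma(z,y)=U_\Gamma\bigl(F(z,\,y+g(z,y))\bigr).
\]
The tree depends only on $F$ and $S$. Let $M$ be its number of nodes.

Take an orbit $(z_k,x_k)_{0\le k\le K}$. Put $\theta_k=\theta(H(z_k,\cdot),x_k)$ and $\Theta=\sum_{k<K}\theta_k$. Let $B$ be the total number of switches of $(z_k)$ with respect to all the parameter sets of the tree.

\emph{One step.} Fix a node $\Gamma$ other than the root, and put
\[
u_k=U_\Gamma(z_k,x_k),\qquad q_k=x_k-u_k,\qquad w_k=w_\Gamma(z_k,Px_k).
\]
Since $q_k=Px_k+g(z_k,Px_k)$, we have $w_k=U_\Gamma(z_{k+1},H(z_k,q_k))$. If $u_k=0$, this says that $u_{k+1}=w_k$. Suppose that $u_k\ne0$ and $\theta_k\le1/8$. By the definition of turning,
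\[
H(z_k,x_k)-H(z_k,q_k)=\rho u_k+e,\qquad \rho>0,\quad |e|\le\rho|u_k|\tan\theta_k .
\]
As $\rho u_k\in E^\perp$, identity~\eqref{eq:shift} gives
\[
u_{k+1}=U_\Gamma\bigl(z_{k+1},H(z_k,q_k)+e\bigr)+\rho u_k=w_k+e'+\rho u_k,\qquad |e'|\le2|e|.
\]
The vector $u_k^*=\rho u_k+e'$ is non-zero, and its angle with $u_k$ is at most $\arcsin(2\tan\theta_k)\le3\theta_k$. So every step with $\theta_k\le1/8$ satisfies the first hypothesis of Lemma~\ref{lem:drift}, with $\beta_k=3\theta_k$.

\emph{Climbing the tree.} Cut $\{0,\dots,K\}$ at every step where $\theta_k>1/8$, and at every step where $(z_k)$ switches with respect to a parameter set. This gives a partition $\mathcal P_{-1}$ into $N_{-1}\le1+8\Theta+B$ intervals. For $j=0,\dots,n-1$ we construct successive refinements $\mathcal P_j$, with $N_j$ intervals, having the following property:
\begin{quote}
for every node $\Gamma$ of dimension $j$ and every $I\in\mathcal P_j$, the offsets $U_\Gamma(z_k,x_k)$ with $k\in I$ are $\eta_j$-close to a common vector of $E^\perp$.
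\end{quote}
Fix a node $\Gamma$ of dimension $j$ and an interval $I\in\mathcal P_{j-1}$. For each child of $\Gamma$, the offsets on $I$ are $\eta_{j-1}$-close to a common vector $b$. If some child falls under case (a) or (b) of Lemma~\ref{lem:cases}, the property already holds for $\Gamma$ on $I$, because $\eta_j=5\eta_{j-1}$.

Otherwise every child falls under case (c). This includes the situation where $\Gamma$ has no children. Then every wall of $\Gamma$ has constant sign at the points $(z_k,Px_k)$, $k\in I$. Membership of $z_k$ in the parameter sets is also constant on $I$. So these points all have the same colour, which is the second hypothesis of Lemma~\ref{lem:drift}. That lemma gives the property for $\Gamma$ after at most $(\pi+6\Theta_I)/\alpha$ further cuts, where $\Theta_I$ is the sum of $\theta_k$ over the steps inside $I$.

Making all these cuts defines $\mathcal P_j$, and
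\[
N_j\le N_{j-1}+\frac M\alpha\,(\pi N_{j-1}+6\Theta),
\qquad\text{hence}\qquad
N_j+\Theta\le\frac{7M}\alpha\,(N_{j-1}+\Theta).
\]

\emph{The root.} By Lemma~\ref{lem:cases}, every wall of the root has constant sign, possibly zero, on each interval of $\mathcal P_{n-1}$. So membership in $S$ is constant on each such interval, and the number of switches is at most
\[
N_{n-1}\le(7M/\alpha)^n\,(1+9\Theta+B).
\]
If $r=1$, then $B=0$. Otherwise we bound $B$ by applying the induction hypothesis to $G$ and to each of the finitely many parameter sets.

In the semi-algebraic case the construction of the tree is polynomial. So $M$, the number of parameter sets, their complexity and the complexity of $G$ are all bounded by a power of $D$ that depends only on $N$. The induction has at most $N$ steps, which gives $C=D^{c(N)}$.
\end{proof}

\begin{remark}
The graphs are only approximately flat, and an error of size $\alpha$ at each of $K$ steps would ruin the estimate. Identity~\eqref{eq:shift} is exact, so the recurrence for $u_k$ contains no such error. Flatness enters only through Lemma~\ref{lem:cases}, which compares two offsets at the same time.
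\end{remark}

\subsection{Discretizations of ODEs}

\begin{corollary}\label{cor:rec}
Let $g:\R^l\times\R\times\R^n\to\R^n$ and $S\subseteq\R^l\times\R\times\R^n$ be definable. There is a constant $C$ with the following property. Suppose that
\[
x_{k+1}=x_k+g(a,k,x_k)\qquad(0\le k<K),
\]
and that each $g(a,k,\cdot)$ is $\lambda_k$-Lipschitz on a closed ball $X$ containing $x_0,\dots,x_K$. Then the sequence $(a,k,x_k)$ switches at most $C(1+\sum_{k<K}\lambda_k)$ times with respect to $S$.

If $g(a,\cdot,\cdot)$ and the fibre $S_a$ are semi-algebraic of complexity at most $D$, the bound for this $a$ holds with $C=D^{c(n)}$.
\end{corollary}

\begin{proof}
The nearest-point projection $\pi_X$ onto $X$ is $1$-Lipschitz. Apply Theorem~\ref{thm:main} to
\[
(a,X,k,x)\mapsto\bigl(a,\,X,\,k+1,\,x+g(a,k,\pi_Xx)\bigr),
\]
where $X$ is given by its centre and radius. Only the last block turns, and by~\eqref{eq:lip} its turning at step $k$ is at most $\pi\lambda_k$. For the last statement, fix $a$ and $X$ and work in $\R^{1+n}$.
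\end{proof}

For Euler's method we have $g=hf(x)$, with the step $h$ as a parameter. If $f$ is $L$-Lipschitz on a ball containing the iterates and $Kh\le T$, there are at most $C(1+LT)$ switches, with $C$ independent of $h$. The same holds for any fixed Runge--Kutta method applied to a globally $L$-Lipschitz definable field, once $hL$ is small enough for the increment to be well defined and $O(hL)$-Lipschitz. Steps given by a definable function of $k$, such as $h_k=1/(k+1)$, are also covered.

Letting the step tend to zero gives the corresponding statement for flows.

\begin{corollary}\label{cor:flow}
Let $f$ and $S$ be definable. There is a constant $C$ such that, whenever $f$ is $L$-Lipschitz on a closed ball containing a solution $x:[0,T]\to\R^n$, the set $\{t\mid x(t)\in S\}$ has at most $C(1+LT)$ connected components.
\end{corollary}

\begin{proof}
It suffices to bound the length $m$ of a sequence of times $t_1<\dots<t_m$ at which $x(t)$ is alternately in and out of $S$. Such bounds add up under Boolean combinations, so we may assume that $S$ is closed and non-empty. Choose $\delta>0$ smaller than the distance to $S$ of each $x(t_i)\notin S$. Replace $f$ by $f\circ\pi_X$, where $X$ is the ball. The Euler approximations converge uniformly to $x$, so for small $h$ they switch at least $m-1$ times with respect to the $\delta$-neighbourhood of $S$. Apply Corollary~\ref{cor:rec}, with $h$, $\delta$ and $X$ as parameters.
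\end{proof}

\subsection{Zeros Along Polynomial Orbits}

For a polynomial ODE, a polynomial that vanishes to sufficiently high order along a solution vanishes identically. Theorem~\ref{thm:main} gives a discrete counterpart. Call $k$ a \emph{transient zero} of $p$ along an infinite orbit if $p(x_k)=0$, but $p(x_j)\ne0$ for some $j>k$.

\begin{corollary}\label{cor:zeros}
Let $F:\R^n\to\R^n$ and $p:\R^n\to\R$ be polynomial of degree at most $D$, and let $x_k=F^k(x_0)$. Suppose that $F-\mathrm{id}$ is $\lambda$-Lipschitz on a closed ball containing $x_0,\dots,x_K$. Then there are at most $D^{c}(1+\lambda K)$ transient zeros $k\le K$, where $c$ depends only on $n$.

In particular, if $\lambda\le D^{-c}/2$, $K\ge2D^c$ and $p(x_0)=\dots=p(x_K)=0$, then $p$ vanishes on the whole orbit.
\end{corollary}

\begin{proof}
Assume $p\neq0$. We form a finite family $\mathcal W$ of irreducible subvarieties of $\mathbb C^n$. Start with the components of $\{p=0\}$. For each member $W$ with $F(W)\not\subseteq W$, add the components of $W\cap F^{-1}(W)$. These have smaller dimension, so there are at most $n$ rounds. A variety of degree $\Delta$ is cut out by $n+1$ equations of degree at most $\Delta$. Together with B\'ezout's inequality, this shows that the number and the degrees of the members are bounded by a power of $D$ depending only on $n$; see \citet{Heintz}. The same then holds for the complexity of each $W\cap\R^n$.

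Let $k<K$ be a transient zero, and choose $W\in\mathcal W$ of least dimension containing $x_k$. We have $F(W)\not\subseteq W$, because $k$ is transient and $p$ vanishes on $W$. By minimality, $x_k\notin W\cap F^{-1}(W)$. So the orbit switches at step $k$ with respect to $W\cap\R^n$. Summing the bound of Corollary~\ref{cor:rec} over $\mathcal W$ proves the first statement.

If the second statement failed, all of $0,\dots,K$ would be transient zeros. Then $K+1\le D^c+K/2$, which contradicts $K\ge2D^c$.
\end{proof}

\section{Constructing Inward Sets Through Walls}\label{sec:inward}

At the start of a solution, the case analysis in the proof of Theorem~\ref{thm:main} can be carried out without knowing the solution. This yields a formula for the inward set.

\begin{theorem}\label{thm:inward}
Let $f:\R^n\to\R^n$ be definable and locally Lipschitz, and let $S\subseteq\R^n$ be definable. Then $\In_f(S)$ is definable in $\mathcal R$, and $\In_f(S^c)=\In_f(S)^c$. For definable families of such fields and sets, the inward sets form a definable family.
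\end{theorem}

\begin{proof}
The parameter $z$ of the family is constant along solutions, and we omit it from the notation. For a graph $\Gamma$, the one-sided derivative
\[
\partial U_\Gamma(x;\xi)=\lim_{s\to0^+}\frac{U_\Gamma(x+s\xi)-U_\Gamma(x)}s
\]
exists, because the quotient is bounded and definable. It is $2$-Lipschitz in $\xi$. By~\eqref{eq:shift}, it does not change when a vector of $E^\perp$ is added to $x$. Build the tree for $S$ with the drift
\[
w_\Gamma(y)=\partial U_\Gamma(q;f(q)),\qquad q=y+g(y).
\]

For each node $\Gamma$ other than the root, we define a vector $d_\Gamma(x)\in E^\perp$, zero or of unit length. We proceed from the leaves upwards and use the first rule that applies.
\begin{enumerate}
\item If $U_\Gamma(x)\ne0$, then $d_\Gamma(x)$ is its direction.
\item If $d_{\Gamma'}(x)=0$ for some child, then $d_\Gamma(x)=0$.
\item If $|\ip{d_{\Gamma'}(x)}\nu|\le1/2$ for some child with normal $\nu$, then $d_\Gamma(x)$ is the direction of $P^\perp d_{\Gamma'}(x)$ for the first such child.
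\item Otherwise, $d_\Gamma(x)$ is the colour determined by giving each wall the sign of the corresponding $\ip{d_{\Gamma'}(x)}\nu$. If no point has these signs, we take $0$.
\end{enumerate}
These maps are definable. We claim that, if $\Gamma$ has dimension $j$, then $u(t)=U_\Gamma(\varphi(t,x))$ is $\eta_j$-close to $d_\Gamma(x)$ for all sufficiently small $t>0$.

We use induction on $j$. For rule~1 the claim follows from continuity, and for rules~2 and~3 from Lemma~\ref{lem:cases}. Consider rule~4, and put $a=d_\Gamma(x)$. By Lemma~\ref{lem:cases}(c), the point $P\varphi(t,x)$ has colour $a$ for small $t>0$. So $w(t)=w_\Gamma(P\varphi(t,x))$ is $\alpha$-close to $a$.

Here $u(0)=0$, so $q(t)=\varphi(t,x)-u(t)$ tends to $x$ as $t\to0$. Let $L$ be a Lipschitz constant of $f$ near $x$. The function $u$ is Lipschitz near $0$, with right derivative
\[
\partial U_\Gamma\bigl(q(t);f(\varphi(t,x))\bigr)=w(t)+e(t),\qquad|e(t)|\le2L|u(t)|.
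\]
Put $m(t)=\int_0^t|w|$. Gronwall's inequality gives $|u(t)|\le m(t)e^{2Lt}$. If $a=0$, it follows that $u(t)=0$. If $a\ne0$, then $m(t)>0$ and
\[
|u(t)-m(t)a|\le\bigl(\alpha+2Lte^{2Lt}\bigr)m(t).
\]
So $u(t)$ is $3\alpha$-close to $a$ for small $t>0$. This proves the claim.

By the claim and Lemma~\ref{lem:cases}, each wall of the root has, for all small $t>0$, the sign of the corresponding $\ip{d_{\Gamma'}(x)}\nu$ at $\varphi(t,x)$. These signs determine whether $\varphi(t,x)\in S$. Membership is therefore constant for small $t>0$, and its value is a definable function of $x$.
\end{proof}

The operator $\In_f$ always commutes with finite intersections. Under the hypotheses of the theorem it therefore commutes with all Boolean operations on definable sets. The exit set $S\setminus\In_f(S)$ is definable as well.

\subsection{A Decision Procedure Based on Theorem~\ref{thm:inward}}

\begin{corollary}\label{cor:decide}
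Suppose that $\mathcal R$ has a computable language. With an oracle for the first-order theory of $\mathcal R$, one can decide whether $S$ is positively invariant under $f$, given parameter-free formulas for a set $S$ and a locally Lipschitz field $f$ on $\R^n$. For $\mathcal R=\R_{\exp}$, the problem is decidable if Schanuel's conjecture holds.
\end{corollary}

\begin{proof}
A candidate tree consists of a finite shape, formulas for the walls, and a table at each node that assigns colours to sign vectors. The normals, the nets and any other real constants are left as variables $\zeta$. There is a first-order condition on $\zeta$ stating that the walls are $\eps$-walls, the nets are $\alpha$-nets and the tables are correct.

Enumerate candidates until the oracle confirms that this condition is satisfiable. This terminates, because a tree exists. Do so for $(f,S)$ and for $(-f,S^c)$. For any $\zeta$ satisfying the conditions, the four rules above give formulas for $\In_f(S)$ and $\In_{-f}(S^c)$. The criterion of Theorem~\ref{thm:gs} then becomes a single sentence, which we pass to the oracle.

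The last statement follows because Schanuel's conjecture implies that the theory of $\R_{\exp}$ is decidable~\citep{MW}.
\end{proof}

\section{Examples}\label{sec:examples}

A rotation of the plane by a small angle $\theta$ has turning $\theta$. Its non-zero orbits switch about $K\theta/\pi$ times in $K$ steps with respect to a half-plane through the origin. So the linear dependence on the turning in Theorem~\ref{thm:main} cannot be improved. The next two examples concern the hypotheses of Corollary~\ref{cor:rec}.

\begin{counterexample}[Alternating steps]
Consider the affine system $x'=1$, $y'=2x+c$, $c'=0$, and the set $S=\{y>x^2\}$. An Euler step of size $h$ changes $y-x^2$ by $ch-h^2$. For $c>0$, this equals $c^2/4$ when $h=c/2$, and $-c^2/4$ when $h=(1+\sqrt2)c/2$. Start with $y-x^2=-c^2/8$ and alternate these two steps. The sequence then switches at every step. As $c\to0$, the number of switches in unit time is unbounded, although the field and the set are fixed and the steps tend to zero. Convergence to a well-behaved flow is therefore not enough to bound switches.
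\end{counterexample}

\begin{counterexample}[Uniqueness without a Lipschitz condition]
The field $f(x)=x\log|x|$, with $f(0)=0$, is continuous and definable in $\R_{\exp}$. It has unique solutions by Osgood's criterion. Euler's method with step $h$ exchanges the two points $\pm e^{-2/h}$. It switches at every step with respect to $\{x>0\}$, a set which is invariant under the flow.
\end{counterexample}

\begin{example}[Deep residual compositions]
Let $f:\R^n\to\R^n$ be continuous, and affine on each of $s$ convex polyhedral sets that partition $\R^n$. Then $f$ is Lipschitz. The $K$-th iterate of $\mathrm{id}+f/K$ describes a residual network of depth $K$ with shared weights. It is affine on each set of inputs whose orbits visit the $s$ pieces in the same sequence, and these sets are convex. By Corollary~\ref{cor:rec}, each such sequence changes its value at most $N$ times, for an integer $N$ independent of $K$. The iterate therefore has at most $(sK)^{N+1}$ affine pieces. This is polynomial in the depth, whereas iterates of a general piecewise affine map, such as the tent map, have exponentially many pieces.
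\end{example}

\begin{example}[Infinite orbits]
Let $F(x)=Ax+R(x)$ be definable, with $A=\mathrm{diag}(\mu_1,\dots,\mu_n)$, $0<\mu_i<1$ and $\mu_{\max}^2<\mu_{\min}$. Suppose that $R$ is $C^1$ near $0$, with $R(0)=0$ and $\|DR(x)\|=O(|x|)$. The sequence $y_k=A^{-k}x_k$ satisfies
\[
y_{k+1}=y_k+A^{-k-1}R(A^ky_k).
\]
On a small ball around $0$, the increment vanishes at $0$ and has Lipschitz constant $O\bigl((\mu_{\max}^2/\mu_{\min})^k\bigr)$. These constants are summable, so $y_k$ stays in the ball if $x_0$ is small enough. Generate the numbers $\mu_i^k$ by one-dimensional blocks $t_i\mapsto\mu_it_i$, which have turning zero, and project onto the ball as in Corollary~\ref{cor:rec}. For each definable $S$, Theorem~\ref{thm:main} then gives one bound on the total number of switches of all infinite orbits that start near $0$.
\end{example}

\section{Related Work}

\citet{LZZ} construct inward sets of semi-algebraic sets from finitely many Lie derivatives. \citet{GS} refine this construction and introduce the approach through exit sets, and \citet{PT} treat semi-analytic sets given by Noetherian functions. These methods depend on analyticity. For example, for $x'=1$, $y'=e^{-1/x^2}$, all Lie derivatives of $y$ vanish at the origin, yet the solution leaves $\{y=0\}$ at once. Theorem~\ref{thm:inward} applies to this field, and to non-smooth ones. For closed sets, positive invariance already has a first-order description by the theorem of \citet{Nagumo}, so the content of Corollary~\ref{cor:decide} lies in sets that are neither closed nor open.

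For polynomial ODEs, \citet{NY} give iterated exponential bounds for the intersections of a bounded trajectory with a hypersurface. Polynomial bounds under additional hypotheses on the field are proved by \citet{Binyamini} and \citet{BS}. Bounds on switching for piecewise analytic fields go back to \citet{Sussmann}, and \citet{CPS} exclude Zeno behaviour for conewise linear systems. All of these concern exact solutions. We know of no earlier counterpart of Theorem~\ref{thm:main} for discrete orbits with blocks of dimension greater than one.

In discrete time, \citet{NY} bound chains of ideals generated by polynomial maps. For general maps their bounds grow like Ackermann's function; see also \citet[Remark~3]{BMP}. Corollary~\ref{cor:zeros} gives a polynomial bound in fixed dimension, for maps close to the identity. Returns of an orbit to a variety are the subject of the dynamical Mordell--Lang problem~\citep{BGT}, and \citet{Scanlon} applies o-minimality to it for certain real analytic maps near attracting fixed points.

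Several ideas in the proof have precedents. Passing from a hypersurface to the set on which the dynamics changes its crossing direction is the Rolle argument of \citet{Khovanskii}, which \citet{Speissegger} carries out over an arbitrary o-minimal structure. When all blocks have dimension one, Theorem~\ref{thm:main} reduces to a simple discrete form of that argument, in the spirit of \citet{Boshernitzan}. \citet{CY} show that the Lipschitz constant bounds the rotation of a trajectory around a stationary point or another trajectory. Lemma~\ref{lem:drift} plays this role for graphs that are not invariant. The underlying geometry is that of the regular cells of \citet{Kurdyka}.

\section*{Conclusion}

Up to a constant factor, the number of times that an orbit of a definable map enters and leaves a definable set is at most one plus the total turning. The proof uses a finite tree of almost flat graphs and keeps track only of approximate directions to them. For locally Lipschitz definable vector fields, the same tree constructs inward sets and reduces positive invariance to a first-order sentence.

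Two questions remain open here. We have not estimated the exponent $c(N)$, and the nested cell decompositions make it large. Also, Theorem~\ref{thm:inward} is a sufficient condition for $\In_f(S^c)=\In_f(S)^c$, not a full characterization. We do not know whether it holds, in every o-minimal structure, for continuous definable fields with unique solutions. The second counterexample shows that the bound for discretizations does not extend to such fields.

\begin{thebibliography}{99}\small

\bibitem[Basu et~al.(2006)]{BPR}
S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem[Bayarmagnai et~al.(2024)]{BMP}
E.~Bayarmagnai, F.~Mohammadi and R.~Pr\'ebet. Algebraic and algorithmic methods for computing polynomial loop invariants. arXiv:2412.14043, 2024.

\bibitem[Bell et~al.(2016)]{BGT}
J.~P.~Bell, D.~Ghioca and T.~J.~Tucker. \emph{The Dynamical Mordell--Lang Conjecture}. AMS, 2016.

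\bibitem[Binyamini(2019)]{Binyamini}
G.~Binyamini. Zero counting and invariant sets of differential equations. \emph{Int. Math. Res. Not.}, 2019. arXiv:1510.00120.

\bibitem[Binyamini and Salant(2026)]{BS}
G.~Binyamini and Y.~Salant. Sharp zero estimates for trajectories of polynomial vector fields. arXiv:2609.24148, 2026.

\bibitem[Boshernitzan(1984)]{Boshernitzan}
M.~Boshernitzan. Discrete ``orders of infinity''. \emph{Amer. J. Math.} 106, 1984.

\bibitem[Camlibel et~al.(2006)]{CPS}
M.~K.~Camlibel, J.-S.~Pang and J.~Shen. Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45, 2006.

\bibitem[Comte and Yomdin(2009)]{CY}
G.~Comte and Y.~Yomdin. Rotation of trajectories of Lipschitz vector fields. \emph{J. Differential Geom.} 81, 2009. arXiv:math/0609598.

\bibitem[van den Dries(1998)]{vdD}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

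\bibitem[Ghorbal and Sogokon(2020)]{GS}
K.~Ghorbal and A.~Sogokon. Characterizing positively invariant sets: inductive and topological methods. arXiv:2009.09797, 2020.

\bibitem[Heintz(1983)]{Heintz}
J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.

\bibitem[Khovanskii(1991)]{Khovanskii}
A.~G.~Khovanskii. \emph{Fewnomials}. AMS, 1991.

\bibitem[Kurdyka(1992)]{Kurdyka}
K.~Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524. Springer, 1992.

\bibitem[Kurdyka and Parusi\'nski(2006)]{KP}
K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.} 43, 2006.

\bibitem[Liu et~al.(2011)]{LZZ}
J.~Liu, N.~Zhan and H.~Zhao. Computing semi-algebraic invariants for polynomial dynamical systems. In \emph{EMSOFT}, 2011. arXiv:1102.0705.

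\bibitem[Macintyre and Wilkie(1996)]{MW}
A.~Macintyre and A.~J.~Wilkie. On the decidability of the real exponential field. In \emph{Kreiseliana}. A~K~Peters, 1996.

\bibitem[Nagumo(1942)]{Nagumo}
M.~Nagumo. \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proc. Phys.-Math. Soc. Japan} 24, 1942.

\bibitem[Novikov and Yakovenko(1999)]{NY}
D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier} 49, 1999.

\bibitem[Platzer and Tan(2020)]{PT}
A.~Platzer and Y.~K.~Tan. Differential equation invariance axiomatization. \emph{J. ACM} 67, 2020.

\bibitem[Scanlon(2011)]{Scanlon}
T.~Scanlon. A Euclidean Skolem--Mahler--Lech--Chabauty method. \emph{Math. Res. Lett.} 18, 2011.

\bibitem[Speissegger(1999)]{Speissegger}
P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 1999.

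\bibitem[Sussmann(1982)]{Sussmann}
H.~J.~Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{J. Differential Equations} 43, 1982.

\bibitem[Wilkie(1996)]{Wilkie}
A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\end{thebibliography}

\end{document}
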